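\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tbx}{{\tilde{\bx}}}
\newcommand{\tx}{{\tilde{x}}}
\newcommand{\cd}{{\cal D}}
\newcommand{\ci}{{\cal I}}
\newcommand{\co}{{\cal O}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\integers}{{\mathbb Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\snorm}[1]{\|#1\|}

\title{Small Weights and Depth-Separation Barriers:\\ A Short Proof}
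\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do ReLU networks of constant depth and polynomial width need large weights in order to approximate polynomially bounded functions? Vardi and Shamir showed that, under mild assumptions on the input distribution, they do not: polynomially bounded weights suffice if the depth grows from $k$ to $3k+3$. They deduced that separating depth $k \geq 4$ from a larger constant depth would separate two constant depths of threshold circuits. We give a short, self-contained proof of both theorems under the same assumptions. The proof works directly with real weights, and uses neither linear programming nor circuits for binary arithmetic. It also improves the depth from $3k+3$ to $k+2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The expressive power of a neural network of polynomial size depends on its depth. Depth $3$ is more powerful than depth $2$ \citep{eldan2016,daniely2017}, and polynomial depth is more powerful than constant depth \citep{telgarsky2016}. Separating larger constant depths is much harder. For threshold circuits, which are the Boolean counterpart of neural networks, it is an old open problem, and from depth $4$ on it faces the natural-proof barrier of \citet{razborov1997}.

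\citet{vardi2020} showed that ReLU networks inherit this difficulty, provided that the target function and the input distribution satisfy mild regularity conditions. They derived this from a construction that removes large weights from a network. The construction has several stages. An analysis of the steep linear pieces of the network shows that the input may be rounded to a grid. The network is unfolded into a tree and rescaled. A bound on solutions of linear inequalities, applied to a system with constraints for every grid point, makes the weights rational with polynomially many bits. Finally, the network is evaluated in two's complement arithmetic, using as a black box the small-weight circuits of \citet{siu1994} for multiplication and iterated addition.

In this paper we prove both results without ever representing a weight by bits. We keep the idea of rounding the input, with a shorter proof. The other stages are replaced by one identity for a ReLU neuron and one elementary lemma about a threshold gate. The proofs of our two theorems rely on no outside results.

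\subsection*{Main Result 1: The Barrier by a Direct Simulation}

A separation between networks of constant depths $k' > k \geq 4$ yields a Boolean function that has polynomial-size threshold circuits of depth $k'$, but not of depth $k-2$. The original theorem has $3k'+1$ in place of $k'$. In our proof the barrier requires no reduction of weights at all, because on Boolean inputs each ReLU layer can be exchanged for a single threshold layer.

\subsection*{Main Result 2: Small Weights for Two More Layers}

If a polynomially bounded function can be approximated in depth $k$ with arbitrary weights, then it can be approximated in depth $k+2$ with polynomially bounded weights. The original theorem has depth $3k+3$. The only further step is to exchange each threshold layer for a single ReLU layer with small weights. We obtain these weights as remainders modulo a random real number.

\subsection*{Related Work}

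\textbf{Depth separation and barriers.}
The closest work is \citet{vardi2020}, which to our knowledge contains the only earlier proof of these theorems. From it we take the plan of passing through a threshold circuit, the coordinate-by-coordinate rounding argument, and the way the barrier is deduced. The bound on the number of linear pieces of a network along a line is standard \citep{telgarsky2015}. \citet{vardi2021} gave barriers to depth lower bounds for functions that are Lipschitz and computable in exponential time. Two recent separations lie outside the present setting: \citet{safran2026} separates all adjacent constant depths using distributions supported at exponential distance from the origin, and \citet{krishnan2026} prove depth lower bounds for the exact computation of real-valued functions on Boolean inputs.

\textbf{Simulating ReLUs by threshold gates.}
The route through linear inequalities and bounded precision goes back to \citet{maass1997}. We use instead the observation of \citet[Theorem~6]{martens2013} that, on Boolean inputs, one layer of ReLUs is a linear function of polynomially many threshold gates. The outputs of these gates are again Boolean, so the observation can be iterated.

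\textbf{Threshold gates with small weights.}
\citet{goldmann1992} showed that the weights of a constant-depth threshold circuit can be made polynomial at the cost of one layer. Explicit and simplified versions are due to \citet{goldmann1998}, \citet{hofmeister1996} and \citet{amano2005}. Our Lemma~\ref{lemma:gate} uses the main idea of this line of work, which is to treat each order of magnitude of the weighted sum separately by modular arithmetic. Those proofs start from integer weights with polynomially many bits, truncate them, and work modulo primes. A real modulus makes the integer weights, the truncation and the primes unnecessary; we have not seen this variant elsewhere. We also need the fact that the subset sums of $n$ reals have only polynomially many orders of magnitude. This is due to Goemans (see \citealp{radzik1998,goemans2017}), and we include a proof by the usual counting argument for distinct subset sums.

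\medskip
Section~\ref{sec:preliminaries} fixes the definitions and Section~\ref{sec:results} states the theorems. Section~\ref{sec:ideas} outlines the argument, and Section~\ref{sec:proofs} contains the complete proofs.

\section{Preliminaries}
\label{sec:preliminaries}

The setting is that of \citet{vardi2020}.

\textbf{Notations.}
Functions, distributions, networks and circuits are families indexed by the dimension $d$, and $\poly(d)$ stands for a quantity bounded by a polynomial in $d$. Given a distribution $\cd$ on $\reals^d$, we write $\snorm{f}=(\E_{\bx \sim \cd} f(\bx)^2)^{1/2}$. Let $[d]=\{1,\ldots,d\}$ and $[t]_+=\max\{0,t\}$, and let $[t]_{[-B,B]}$ be the point of $[-B,B]$ nearest to $t$. We set $\sign(t)=1$ if $t>0$, and $\sign(t)=0$ otherwise. The \emph{ramp}
\[
\rho(t)=[t]_+-[t-1]_+
\]
takes values in $[0,1]$, and equals $\sign(t)$ unless $0<t<1$. For $R,p>0$ let $\ci_{R,p}=\{j/p : j \in \integers,\ |j| \leq Rp\}$.

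\textbf{Neural networks.}
A network of depth $k$ has $k-1$ hidden layers of neurons $\bz \mapsto [\inner{\bw,\bz}+b]_+$, followed by an affine output layer. (The networks that we construct need no output bias, since a constant hidden neuron can supply it.) The width is the size of the largest layer. Bounds on the weights refer to absolute values, and always include the biases.

\textbf{Threshold circuits.}
A threshold circuit of depth $k$ has inputs in $\{0,1\}^n$ and $k$ layers of gates $\bz \mapsto \sign(\inner{\bw,\bz}+b)$. The last layer is the output, and the size is the number of gates. Real and integer weights give the same gates: lower $b$ slightly so that the argument of $\sign$ never vanishes on Boolean inputs, move to nearby rationals, and clear denominators.

\textbf{Input distributions.}
We call $\cd$ \emph{admissible} if it is of one of the following two types.
\begin{itemize}
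\item[(C)] It has a density with \emph{almost-bounded support} and \emph{almost-bounded conditional density}. That is, for every $\delta=1/\poly(d)$ there are $R,M=\poly(d)$ with two properties. First, $\Pr(\bx \notin [-R,R]^d) \leq \delta$. Second, for each $i \in [d]$, with probability at least $1-\delta$ over the coordinates other than $x_i$, the density of $x_i$ given these coordinates is at most $M$ everywhere.
\item[(D)] It is supported on $\ci_{R,p}^d$ for some polynomials $R=R(d)$ and $p=p(d)$. By enlarging $R$ we may assume that $Rp \geq 1$.
\end{itemize}

\textbf{Function approximation.}
A function $f:\reals^d \to \reals$ is \emph{approximately $\poly(d)$-bounded} if for every $\epsilon=1/\poly(d)$ some $B=\poly(d)$ satisfies $\snorm{f-[f]_{[-B,B]}} \leq \epsilon$. It can be \emph{approximated in depth $k$} if for every $\epsilon=1/\poly(d)$ some network $N$ of depth $k$ and width $\poly(d)$ satisfies $\snorm{f-N} \leq \epsilon$.

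\section{Results}
\label{sec:results}

\subsection{Neural networks with small weights}

\begin{theorem}
\label{thm:weights}
Let $\cd$ be admissible, let $f$ be approximately $\poly(d)$-bounded, and let $k$ be a constant. If $f$ can be approximated in depth $k$, then it can be approximated in depth $k+2$ by networks with $\poly(d)$-bounded weights.
\end{theorem}

The identity $t=[t]_+-[-t]_+$ lets us add layers freely. Hence the theorem implies Theorems~3.1 and~3.2 of \citet{vardi2020}, which are cases (C) and (D) with depth $3k+3$. As in that paper, the degrees of the polynomials depend on $k$.

\begin{remark}[Constant weights]
The weights can even be taken in $[-1,1]$. Suppose that a network of constant depth $h$ has weights bounded by an integer $W=\poly(d)$. In layer $i$, divide the weight vectors by $W$ and the biases by $W^i$. This divides the output by $W^h$, so it remains to add up $W^h$ copies.
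\end{remark}

\subsection{Barriers to depth separation}

\begin{theorem}
\label{thm:barrier}
Let $\cd$ be admissible, let $f$ be approximately $\poly(d)$-bounded, and let $k'>k \geq 4$ be constants. If $f$ can be approximated in depth $k'$ but not in depth $k$, then some Boolean function has polynomial-size threshold circuits of depth $k'$ but not of depth $k-2$.
\end{theorem}

Since $\sign(z)=z$ on bits, layers can also be added to circuits. Hence the theorem implies Theorems~3.3 and~3.4 of \citet{vardi2020}, which are cases (C) and (D) with depth $3k'+1$.

\begin{remark}[The barrier for bounded weights]
Suppose that depth $k$ is ruled out only for networks with $\poly(d)$-bounded weights. Our proof, with the magnitudes of the integer weights counted in the size of a circuit, then rules out depth $k-2$ for circuits with polynomial size and polynomially bounded integer weights. The function does have such circuits of depth $k'+1$, since this holds for every function with polynomial-size threshold circuits of constant depth $k'$ \citep{goldmann1992}.
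\end{remark}

\section{Proof ideas}
\label{sec:ideas}

\subsection{Neural networks with small weights}

Let $N$ be a network of depth $k$ that approximates $f$. We round its output before we round its input. The rounded output is a step function with polynomially many jumps along any line. So with high probability, rounding the input to a fine grid does not change it at all.

We write the rounded input in unary. The first layer of $N$ then reads bits, and each of its neurons is a linear combination of threshold gates. The coefficients may be huge, but we simply move them into the next layer. Now the second layer reads bits, and we repeat. Writing the output in unary as well, we get a threshold circuit of depth $k$ with real weights.

It remains to imitate a single gate with small weights. We write $\sign$ as a sum of tent functions, one for each order of magnitude, and note that only polynomially many of them are ever used. We then repeat each tent with a period $q$. A $q$-periodic function of $\inner{\bw,\bz}$, where $\bz$ is Boolean, depends only on $\bw$ modulo $q$, so the weights become small. If $q$ is random, then the additional copies of the tent are unlikely to be hit.

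\subsection{Barriers to depth separation}

Unary encoding takes one hidden layer, and unary decoding is an affine map. Therefore, if the circuit obtained from a network of depth $k'$ had a small equivalent of depth $k-2$, then $f$ could be approximated in depth $k$.

\section{Proofs}
\label{sec:proofs}

We begin with the unary encoding. For $R,p>0$ and $K=\lfloor Rp \rfloor$, let
\begin{equation}
\label{eq:round}
\pi_{R,p}(t) = -\frac{K}{p} + \frac{1}{p}\sum_{j=-K}^{K-1} \sign\left(t-\frac{j+1/2}{p}\right)~.
\end{equation}
This nondecreasing function maps $t$ to a nearest point of $\ci_{R,p}$. For $\bx \in \reals^d$, let $U_{R,p}(\bx) \in \{0,1\}^{2Kd}$ be the list of the bits that appear in Eq.~\ref{eq:round} for $t=x_1,\ldots,x_d$. Thus, the rounded input $\tbx=(\pi_{R,p}(x_1),\ldots,\pi_{R,p}(x_d))$ is an affine function of $U_{R,p}(\bx)$.

\begin{lemma}
\label{lemma:thin}
Let $\cd$ be admissible and let $\eta=1/\poly(d)$.
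\begin{enumerate}
\item[(a)] In case (C) there is $\lambda=1/\poly(d)$ such that the following holds for each $i \in [d]$. If a measurable set meets every line parallel to the $i$-th axis in length at most $\lambda$, then its probability is at most $\eta$.
\item[(b)] Let $R,p=\poly(d)$, where in case (D) these are the parameters of $\cd$. Each bit of $U_{R,p}(\bx)$ is computed, with probability at least $1-\eta$, by a network of depth $2$, width $2$ and $\poly(d)$-bounded weights.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $M$ from (C) with $\delta=\eta/2$, and let $\lambda=\eta/(2M)$. Conditioning on the coordinates other than $x_i$ bounds the probability by $\eta/2+M\lambda=\eta$.

(b) A bit has the form $\sign(x_i-\tau)$ with $|\tau| \leq R$, and it equals $\rho((x_i-\tau)/\lambda)$ unless $0<x_i-\tau<\lambda$. In case (C), take $\lambda$ from (a). In case (D), take $\lambda=1/(2p)$, so that the exception never occurs.
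\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

The theorem follows from two lemmas, which are proved below. The first passes from networks to circuits, and the second passes back.

\begin{lemma}
\label{lemma:circuit}
Under the assumptions of Theorem~\ref{thm:weights}, let $\epsilon=1/\poly(d)$. There are an encoding $U=U_{R,p}$ as in Lemma~\ref{lemma:thin}(b), positive integers $B,r=\poly(d)$, and a threshold circuit $T$ of depth $k$ and size $\poly(d)$ with $2Br$ outputs $T_j$, such that the function
\begin{equation}
\label{eq:G}
G(\bx) = -B+\frac{1}{r}\sum_{j} T_j(U(\bx))
\end{equation}
satisfies $\snorm{G-f} \leq \epsilon$.
\end{lemma}

\begin{lemma}
\label{lemma:gate}
Let $\bw \in \reals^n$, let $\bz$ have any distribution on $\{0,1\}^n$, and let $0<\eta<1$. There is a network $\hat{g}:\reals^n \to [0,12n^2]$ of depth $2$, width $\co(n^3)$ and weights $\co(n^3/\eta)$, such that
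\[
\Pr\left(\hat{g}(\bz) \neq \sign(\inner{\bw,\bz})\right) \leq \eta~.
\]
\end{lemma}

Lemma~\ref{lemma:gate} also covers gates with a bias, which we regard as the weight of an additional input that equals $1$.

Let $\epsilon=1/\poly(d)$ be less than $1$, and take $U,B,r,T,G$ from Lemma~\ref{lemma:circuit}. Let $s$ be the number of inputs and gates of $T$ together, and let $\eta=\epsilon^2/(576B^2s^5)$. In Eq.~\ref{eq:G}, replace each bit of $U$ by its network from Lemma~\ref{lemma:thin}(b). Replace each gate of $T$ by its network from Lemma~\ref{lemma:gate}, applied to the distribution of the gate's input in the exact computation of $T(U(\bx))$ for $\bx \sim \cd$. Merge the output layer of each of these networks into the layer that follows it. The result is a network $\hat{N}$ with $k+1$ hidden layers, and hence of depth $k+2$. Its width and weights are $\poly(d)$.

With probability at least $1-s\eta$, each of the $s$ replacements is correct on the input that it would receive in the exact computation. In that event, by induction over the layers, each does receive that input, and $\hat{N}(\bx)=G(\bx)$. Moreover, for every $\bx$, each of the $2Br$ outputs is wrong by at most $12s^2$, so $|\hat{N}(\bx)-G(\bx)| \leq 24Bs^2$. Therefore
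\[
\snorm{\hat{N}-f} \leq 24Bs^2\sqrt{s\eta}+\snorm{G-f} \leq 2\epsilon~,
\]
which proves the theorem.

\subsubsection{Proof of Lemma~\ref{lemma:circuit}}

\textbf{Rounding the output.}
Choose a network $N$ of depth $k$ and width $m=\poly(d)$ with $\snorm{N-f} \leq \epsilon/4$, and a positive integer $B=\poly(d)$ with $\snorm{f-[f]_{[-B,B]}} \leq \epsilon/4$. Let $r=\lceil 2/\epsilon \rceil$ and $F=\pi_{B,r} \circ N$. Then $F$ is everywhere within $1/(2r)$ of $[N]_{[-B,B]}$. Since clipping is $1$-Lipschitz,
\[
\snorm{F-f} \leq \frac{1}{2r}+\snorm{N-f}+\snorm{[f]_{[-B,B]}-f} \leq \frac{3\epsilon}{4}~.
\]

\textbf{Rounding the input.}
Let $\delta=(\epsilon/(8B))^2$. We find $R,p$ such that
\begin{equation}
\label{eq:same}
\Pr\left(F(\tbx) \neq F(\bx)\right) \leq \delta~.
\end{equation}
Since $|F| \leq B$, the function $G(\bx)=F(\tbx)$ then satisfies $\snorm{G-f} \leq 2B\sqrt{\delta}+3\epsilon/4=\epsilon$. In case (D) the parameters of $\cd$ give $\tbx=\bx$, so consider case (C).

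Along any line, $N$ is piecewise affine with at most $(m+1)^{k-1}$ pieces. Indeed, on an interval where the inputs of a hidden layer are affine, each of its neurons adds at most one breakpoint. On each piece, $F$ is monotone and takes at most $2Br+1$ values. Hence $F$ is constant between at most $J=(m+1)^{k-1}(2Br+1)$ jump points on the line.

Choose a positive integer $R=\poly(d)$ with $\Pr(\bx \notin [-R,R]^d) \leq \delta/2$. Take $\lambda$ from Lemma~\ref{lemma:thin}(a) with $\eta=\delta/(2d)$, and let $p=\lceil J/\lambda \rceil$. Write $\bx^{(i)}=(\tx_1,\ldots,\tx_i,x_{i+1},\ldots,x_d)$, so that $\bx^{(0)}=\bx$ and $\bx^{(d)}=\tbx$, and let
\[
A_i=\left\{\bx \in [-R,R]^d : F(\bx^{(i-1)}) \neq F(\bx^{(i)})\right\}~.
\]
Fix all coordinates of $\bx$ except $x_i$. Then $\bx^{(i-1)}$ and $\bx^{(i)}$ lie on a fixed line, at positions $x_i$ and $\tx_i$. If $\bx \in A_i$, then a jump point of $F$ on this line lies between these positions, and so within $1/(2p)$ of $x_i$. This confines $x_i$ to a set of length at most $J/p \leq \lambda$. Thus $\Pr(A_i) \leq \delta/(2d)$, and a union bound gives Eq.~\ref{eq:same}.

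\textbf{From ReLUs to threshold gates.}
Let $U=U_{R,p}$, and let $n=\poly(d)$ be its length. Since $\tbx$ is affine in $U(\bx)$, we have $N(\tbx)=N'(U(\bx))$ for a network $N'$ of depth $k$ and width $m$ with input $\bz \in \{0,1\}^n$. Consider a neuron $[t]_+$ in its first layer, where $t=\inner{\bw,\bz}+b$, and let $L=|b|+\sum_i|w_i|$. Then
\begin{equation}
\label{eq:identity}
[t]_+ = t \cdot \sign(t) = b \cdot \sign(t)+\sum_{i=1}^n w_i \cdot \sign\bigl(t-L(1-z_i)\bigr)~,
\end{equation}
because $\sign(t-L(1-z_i))=z_i \cdot \sign(t)$ both for $z_i=1$ and for $z_i=0$.

By Eq.~\ref{eq:identity}, the first layer is a linear function of at most $m(n+1) \leq 2mn$ threshold gates. Merge this linear function into the second layer. What remains is a network of depth $k-1$ and width at most $m$ whose inputs are again bits. Repeating the step for every hidden layer, we express $N'(\bz)$ as an affine function of the outputs of a threshold circuit of depth $k-1$, with at most $(2m)^{k-1}n$ gates in each layer. (For $k=1$, this circuit is the identity.) One more layer of gates therefore computes
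\[
T_j(\bz)=\sign\left(N'(\bz)-\frac{j+1/2}{r}\right)~, \qquad -Br \leq j<Br~.
\]
By Eq.~\ref{eq:round}, the function $G(\bx)=\pi_{B,r}(N'(U(\bx)))$ has the form in Eq.~\ref{eq:G}. \qed

\subsubsection{Proof of Lemma~\ref{lemma:gate}}

\textbf{A sum of few tents.}
Let
\[
\psi(t)=\rho(t-1)-\rho(t/2-1)=[t-1]_+-\tfrac{3}{2}[t-2]_++\tfrac{1}{2}[t-4]_+~.
\]
This tent function takes values in $[0,1]$ and vanishes outside $(1,4)$. The sum $\sum_{j \in \integers}\psi(2^{-j}t)$ telescopes to $\sign(t)$. Hence, for every $\bz \in \{0,1\}^n$,
\begin{equation}
\label{eq:tents}
\sign(\inner{\bw,\bz})=\sum_{j \in S}\psi\left(2^{-j}\inner{\bw,\bz}\right)~,
\end{equation}
where $S$ is the finite set of integers $j$ for which some $\bz_j \in \{0,1\}^n$ satisfies $2^j<\inner{\bw,\bz_j}<2^{j+2}$.

We claim that $|S| \leq 12n^2$. Suppose that $h$ elements of $S$ lie in one residue class modulo $3$. The corresponding numbers $\inner{\bw,\bz_j}$ are positive, and each is more than twice the previous one, so their $2^h$ subset sums are distinct. Then the $2^h$ subset sums of the vectors $\bz_j$ are distinct as well, and they lie in $\{0,\ldots,h\}^n$. Thus $2^h \leq (h+1)^n \leq 4^{n\sqrt{h}}$, which gives $h \leq 4n^2$ and proves the claim.

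\textbf{Reducing the weights.}
Let $Q=216n^2/\eta$, and let $q \in [Q,2Q]$ be a real number. For $j \in S$, let $\bu_j \in [0,q)^n$ be the vector $2^{-j}\bw$ with each coordinate reduced modulo $q$. Define
\[
\hat{g}(\bz)=\sum_{j \in S}\ \sum_{a=0}^{n-1}\psi\left(\inner{\bu_j,\bz}-aq\right)~.
\]
This is a network of depth $2$, with $3n|S|$ hidden neurons and weights at most $2nQ$. The tents in each inner sum have disjoint supports, so $0 \leq \hat{g} \leq |S|$ on all of $\reals^n$.

Consider the $q$-periodic function $\psi_q(t)=\sum_{a \in \integers}\psi(t-aq)$. If $\bz$ is Boolean, then $\inner{\bu_j,\bz} \in [0,nq)$, so the inner sum above equals $\psi_q(\inner{\bu_j,\bz})$. Also, $\inner{\bu_j,\bz}$ differs from $2^{-j}\inner{\bw,\bz}$ by an integer multiple of $q$. Therefore
\begin{equation}
\label{eq:periodic}
\hat{g}(\bz)=\sum_{j \in S}\psi_q\left(2^{-j}\inner{\bw,\bz}\right)~.
\end{equation}

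\textbf{Choosing the modulus.}
Draw $q$ uniformly from $[Q,2Q]$, independently of $\bz$, and fix $t \in \reals$. If $\psi_q(t) \neq \psi(t)$, then $t-aq \in (1,4)$ for some integer $a \neq 0$. In that case $|t/a-q|<4$, and so $Q/2<t/a<3Q$. At most $2|t|/Q$ integers $a$ satisfy the last condition. For each of them, the values of $q$ with $t-aq \in (1,4)$ form an interval of length $3/|a|<9Q/|t|$. The total length is at most $18$, and hence
\[
\Pr_q\left(\psi_q(t) \neq \psi(t)\right) \leq \frac{18}{Q}~.
\]
Comparing Eq.~\ref{eq:tents} with Eq.~\ref{eq:periodic}, we see that $\hat{g}(\bz) \neq \sign(\inner{\bw,\bz})$ has probability at most $18|S|/Q \leq \eta$ over $q$ and $\bz$. For some fixed $q$, the same bound holds over $\bz$ alone. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

Since $f$ cannot be approximated in depth $k$, there is $\epsilon=1/\poly(d)$ such that no family of networks of depth $k$ and width $\poly(d)$ is within $2\epsilon$ of $f$. Apply Lemma~\ref{lemma:circuit} with this $\epsilon$ and with depth $k'$, to obtain $U,B,r,T,G$. The number $n$ of inputs of $T$ satisfies $d \leq n \leq \poly(d)$, so a size is polynomial in $n$ exactly when it is polynomial in $d$.

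For each $d$, let $g:\{0,1\}^n \to \{0,1\}$ be an output $T_j$ that requires the largest size in depth $k-2$. Then $g$ has polynomial-size circuits of depth $k'$. Suppose that it also has polynomial-size circuits of depth $k-2$. By the choice of $g$, the same size bound holds for every $T_j$. Placing these circuits side by side gives a polynomial-size circuit $T'$ of depth $k-2$ that is equivalent to $T$. We take its weights to be integers, so that replacing $\sign$ by $\rho$ in every gate changes nothing on Boolean inputs.

In Eq.~\ref{eq:G}, replace $T$ by this ramp version of $T'$, and replace the bits of $U$ by the networks from Lemma~\ref{lemma:thin}(b) with $\eta=\epsilon^2/(4B^2n)$. We obtain a network $\hat{N}$ of width $\poly(d)$ with $1+(k-2)$ hidden layers, and hence of depth $k$. Both $\hat{N}$ and $G$ take values in $[-B,B]$, and they agree with probability at least $1-n\eta$. Thus
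\[
\snorm{\hat{N}-f} \leq 2B\sqrt{n\eta}+\snorm{G-f} \leq 2\epsilon~,
\]
contrary to the choice of $\epsilon$. So $g$ has no polynomial-size threshold circuits of depth $k-2$. \qed

\end{document}
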